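# Optimal Rate for Noisy Coulomb Alignment of Finite Samples in Two Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two samples of size $N$ can be aligned by gradient descent on a Coulomb cost function. We analyze this method on the two-dimensional unit torus. Both samples move, every point is subject to Brownian noise of fixed positive strength, and opposite points are matched and removed at a random time while they are within twice the smoothing length $\varepsilon$ of the kernel. First we prove, for $\varepsilon\le\min(N^{-1/2},1/200)$, that the expected number of unmatched pairs at time $t$ is at most $C/(t+1/N)$. The constant depends neither on $N$, nor on $\varepsilon$, nor on the initial configuration, and the order of this uniform bound is optimal. Then we consider independent uniform samples, with $\varepsilon$ exponentially small in $N$. Most points are matched within a constant multiple of $\sqrt{\log N/N}$, and the expected matching cost is within a factor $O(\sqrt{\log N})$ of the optimum.**

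## I. Introduction

Sample-based learning compares a sample generated by a model with a sample of data, and moves points until the two agree. Hochreiter and Obermayer [10] proposed to drive this motion by electrostatic forces. Their analysis passes to infinitely many points, so that only the difference $\rho$ of the two densities remains. Its positive and negative parts both move, and they cancel where they meet. For this equation they obtained the decay law $\|\rho\|_\infty=O(1/t)$.

Does the law survive when the samples are finite? The continuum argument follows the maximum of a density, and a finite sample has none. Moreover, a checkerboard of positive and negative points does not move at all, so some noise is needed. Noise alone, however, is too slow. Bramson and Lebowitz [3] proved that two randomly placed species which diffuse and annihilate without forces decay only like $t^{-1/2}$ in two dimensions. Scaling arguments and a self-consistent approximation predict that Coulomb forces restore the rate $1/t$ [12], [8].

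Rigorous work has addressed other aspects. Convergence of the continuum flow towards a fixed target density is studied in [2], [4], and particle approximations of such flows in [13]. For planar Brownian charges of both signs, van Meurs, Peletier, and Slangen [14] proved a mean-field limit at weak coupling without removal. The closest result is due to van Meurs and Tardy [15]. They construct the planar process with removal at collisions and show that collisions continue until only one sign is left. They do not give a rate which is uniform in $N$.

Here we prove the upper bound $C/t$ on the two-dimensional torus, for every initial configuration and every positive noise level (Theorem 1). The kernel is smoothed, but the constant does not depend on the smoothing length. Two dimensions are critical for this problem. Noise and Coulomb force scale alike, so the coupling does not become weak as the points thin out.

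We also bound the length of the resulting matching for random samples (Theorem 2). Holden, Peres, and Zhai [11] proposed to analyze matchings produced by moving charges, with repulsion between equal charges as a variant. Our bound concerns a noisy version of that variant.

The proof uses entropy and Fisher information, in the spirit of [9], [7]. Equal charges repel each other and thereby keep the law of the configuration away from a Poisson process. The noise then produces entropy, and only the removal of pairs can compensate for it. To measure this effect uniformly in the smoothing length, we add to the entropy a count of isolated pairs of equal charges. The use of nearest neighbors is related to Dyson's estimate for the Bose gas [6], and the smearing of charges goes back to Onsager [16].

## II. Cost Function and Learning Dynamics

Let $\mathbb T=\mathbb R^2/(L\mathbb Z)^2$. The theorems are stated for $L=1$, and other values arise by scaling. Fix a smooth radial probability density $\eta$ which is supported in $\{|x|\le2\}$ and positive on $\{|x|\le1\}$. Put $\eta_s(x)=s^{-2}\eta(x/s)$.

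Let $G$ be the mean-zero solution of $-\Delta G=\delta_0-L^{-2}$. For $0<\varepsilon\le L/200$ the **kernel** is $k=G*\eta_\varepsilon$ and the **force** is $K=-\nabla k$. Thus $\operatorname{div}K=\eta_\varepsilon-L^{-2}$. For $|x|\le L/4$,

$$K(x)=\kappa(|x|)\frac{x}{|x|}+K_0(x),\qquad \kappa(r)=\frac1{2\pi r}\int_{|y|<r}\eta_\varepsilon(y)\,dy, \tag{1}$$

where $K_0(0)=0$ and $|\nabla K_0|\lesssim L^{-2}$. On all of $\mathbb T$,

$$|K(x)|\lesssim(|x|+\varepsilon)^{-1},\qquad|\nabla K(x)|\lesssim(|x|+\varepsilon)^{-2}. \tag{2}$$

For $\varepsilon\le s\le L/100$, the function $K^s=K*\eta_s$ satisfies (2) with $s$ in place of $\varepsilon$. By the mean value property, $K^s(x)=K(x)$ for $|x|\ge4s$.

A configuration $\omega$ consists of $n$ model points of charge $q_a=1$ and $n$ data points of charge $q_a=-1$, at positions $X_a$. Its **energy**, **field**, and **velocities** are

$$H=\frac12\sum_{a\ne b}q_aq_b\,k(X_a-X_b),\qquad F(x)=\sum_bq_bK(x-X_b),\qquad v_a=-\nabla_aH=q_aF(X_a).$$

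*Definition 1 (Coulomb alignment):* Fix $D,\lambda>0$ and start with $N$ points of each sign. The points move according to

$$dX_a=v_a\,dt+\sqrt{2D}\,dB_a,$$

with independent Brownian motions $B_a$. Each pair $\{a,b\}$ of opposite signs is matched and removed at rate $\lambda\eta_\varepsilon(X_a-X_b)$. The number of remaining pairs is $n(t)$.

The removal rule is of Doi's type [5]. The cost function of [10] is $H/N^2$ up to an additive constant. With the charges $\pm1/N$ used there, time is $\tau=Nt$ and the diffusion coefficient is $D/N$.

The constants $c,C$, and those implied by $\lesssim$, depend only on $\eta,\lambda,D$ unless stated otherwise. Multiplying all lengths by a factor, and time by its square, leaves $D$ and $\lambda$ unchanged.

Let $\pi_z$ be the law of two independent Poisson processes of intensity $z$. For $t>0$ the configuration has a density $f$ with respect to $\pi_z$. By parabolic regularity, $f$ is smooth and positive on each sector with $n\le N$ pairs. In particular, ties between distances have probability zero. The **entropy** and the **Fisher information** are

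$$h_z=\mathbb E\log f\ge0,\qquad I=\mathbb E\sum_a|\nabla_a\log f|^2 .$$

Note that $I$ does not depend on $z$. If the initial density $f_0$ is bounded, the maximum principle gives $\limsup_{t\downarrow0}h_z(t)\le\log\sup f_0$.

We write $\sum_{\rm opp}$ for sums over unordered pairs of opposite signs, and set

$$P=\sum_{a\ne b,\ q_a=q_b}\eta_\varepsilon(X_a-X_b),\qquad O=\sum_{\rm opp}\eta_\varepsilon(X_a-X_b).$$

If $\Psi$ is Lipschitz on each sector, the forward equation gives

$$\frac d{dt}\mathbb E\Psi=\mathbb E[v\cdot\nabla\Psi]-D\,\mathbb E[\nabla\Psi\cdot\nabla\log f]+\lambda\,\mathbb E\sum_{\rm opp}\eta_\varepsilon(X_a-X_b)\big(\Psi(\omega^{ab})-\Psi(\omega)\big). \tag{3}$$

Here $\omega^{ab}$ is the configuration without $a$ and $b$.

*Lemma 1 (Entropy balance):* Let $w(\omega,x,y)$ be bounded, measurable, and symmetric in $x,y$. For $z,t>0$,

$$
\begin{aligned}
h_z'+DI+\mathbb E\Big[P+O+\frac{2n}{L^2}\Big]&+\lambda\,\mathbb E\sum_{\rm opp}\eta_\varepsilon(X_a-X_b)\,w(\omega^{ab},X_a,X_b)\\
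&\le Cz^2\,\mathbb E\iint\eta_\varepsilon(x-y)\,e^{w(\omega,x,y)}\,dx\,dy .
\end{aligned}
$$

For $w=0$ the right side is $Cz^2L^2$.

Proof. Since total mass is conserved, $h_z'$ is the right side of (3) with $\Psi=\log f$. The second term is $-DI$. The first is $-\mathbb E\operatorname{div}v$, and $\sum_{a\ne b}q_aq_b=-2n$ gives

$$\operatorname{div}v=P-2O+2n/L^2 .$$

For $u=f(\omega^{ab})/f(\omega)$ we have $\lambda\log u+3+\lambda w\le\lambda e^{3/\lambda-1}ue^w$. Finally, the Mecke formula for Poisson processes gives

$$\mathbb E\sum_{\rm opp}\eta_\varepsilon\, ue^w\le\int\sum_{\rm opp}\eta_\varepsilon\, e^wf(\omega^{ab})\,d\pi_z=z^2\,\mathbb E\iint\eta_\varepsilon e^w\,dx\,dy.\qquad\blacksquare$$

## III. Convergence Properties

*Theorem 1 (The $1/t$ law):* Let $L=1$, $0<\varepsilon\le1/200$, and $D,\lambda>0$.

(A) For every $N$ and every initial configuration,

$$\mathbb E\,n(t)\le\frac Ct\,e^{-ct}\qquad(t\ge\varepsilon^2).$$

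If also $\varepsilon\le N^{-1/2}$, then $\mathbb E\,n(t)\le C/(t+1/N)$ for all $t\ge0$.

(B) If the initial points are independent and uniform, and $N\ge C$, then $\mathbb E\,n(c/N)\ge N/2$.

In the time scale of [10], the last bound in (A) says that the expected unmatched fraction is at most $C/(1+\tau)$. Part (B) shows that no bound of smaller order than $1/t$, as $t\to0$, can hold for all $N$.

In Subsections A–C we assume that $L\ge100$ is an integer and $\varepsilon\le1/2$, and we write $h=h_1$.

### A. Local Scales

Let $a'$ and $a''$ be the nearest and second nearest points to $a$ **of the same sign**. Their distances from $X_a$ are $r_a$ and $\rho_a$, taken to be infinite if the point does not exist. Define

$$s_a=\max(\varepsilon,\min(\rho_a,1)),\qquad \mathcal B_a=B(X_a,s_a),\qquad Q=L^2+P+\sum_as_a^{-2}.$$

The quantity $Q$ plays the role of the integrated squared density.

We use the following **overlap property** repeatedly. About each point of a finite set, draw the closed disc whose radius is the smaller of $1$ and the distance to its second nearest neighbor. Then no $x$ lies in more than $15$ discs. Indeed, divide the plane into seven equal sectors with vertex $x$. If one sector contains three centers different from $x$, the farthest is strictly closer to the other two than to $x$. Its disc therefore misses $x$.

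In particular, the discs $\mathcal B_a$ with $s_a>\varepsilon$ have bounded overlap. Also, each point is the first or second neighbor of boundedly many points within distance $1$.

*Lemma 2:* Let $\sigma=\sum_as_a^{-2}1_{\mathcal B_a}$ and $Y=(I+\mathbb EQ)/L^2\ge1$. Then

$$\|\sigma\|_2^2\lesssim Q,\qquad h+\mathbb En\lesssim L^2Y^{3/4}.$$

Proof. By bounded overlap, the part of $\sigma$ with $s_a>\varepsilon$ has squared norm at most $C\sum s_a^{-2}$. For the rest, tile $\mathbb T$ by squares of diameter at most $\varepsilon$ and side at least $\varepsilon/2$. Let $m$ count the points of a given sign with $s_a=\varepsilon$ in a square. The squared norm of this part is at most

$$C\varepsilon^{-2}\sum m^2=C\varepsilon^{-2}\sum\big(m(m-1)+m\big)\lesssim P+\sum_as_a^{-2}.$$

Now tile $\mathbb T$ by unit cells containing $m_j$ points. Since each summand of $\sigma$ has integral $\pi$, we have $\sum m_j^2\lesssim\|\sigma\|_2^2\lesssim Q$. Hence

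$$\mathbb En\lesssim L^2Y^{1/2},\qquad\mathbb E\sum m_j^{3/2}\lesssim L^2Y^{3/4}.$$

Split $h$ into the relative entropy of the cell counts of both signs and the conditional relative entropy given these counts. The first part is at most

$$\mathbb E[-\log\pi_1(\text{counts})]\le2L^2+\mathbb E\sum\log m_j!\lesssim L^2Y^{3/4}.$$

Given the counts, $\pi_1$ is a product of uniform measures on cells. For a probability density $g$ on a cell, the inequalities of Jensen and Sobolev–Poincaré give

$$\int g\log g\le2\log\|g\|_2\le2\|g-1\|_2\lesssim\int|\nabla g|.$$

By tensorization of entropy, the second part is at most

$$C\,\mathbb E\sum_a|\nabla_a\log f|\lesssim(I\,\mathbb En)^{1/2}\lesssim L^2Y^{3/4}.\qquad\blacksquare$$

Let $0<\alpha\le1/100$ be a small number, to be chosen later. Constants which depend on it are written $C_\alpha$. Call $a$ **regular** if $s_a>\varepsilon$ and $r_a<s_a$. For an interval $J\subset[0,1]$ let $m(J)=\int_J2u\,du$.

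*Lemma 3:* For each regular $a$ let $0\le\varphi_a\le1$, and let $J_a,\tilde J_a\subset[0,1]$ be intervals with $m(J_a),m(\tilde J_a)\ge\alpha^2/16$. Suppose these do not change when $a'$ moves within $\mathcal B_a$. Then

$$\mathbb E\sum_{a\ \rm regular}\frac{\varphi_a1\{r_a/s_a\in J_a\}}{s_a^2\,m(J_a)}\le2\,\mathbb E\sum_{a\ \rm regular}\frac{\varphi_a1\{r_a/s_a\in\tilde J_a\}}{s_a^2\,m(\tilde J_a)}+C_\alpha I.$$

Proof. Fix labels $a,b$ of equal sign and freeze all positions except $X_b$. Let $g$ be the conditional density of $X_b$. Let $R$ be the distance from $X_a$ to the nearest other frozen point of its sign, capped at $1$. Then $a$ is regular with $a'=b$ exactly when $R>\varepsilon$ and $X_b\in B(X_a,R)$. In that case $s_a=R$.

Apply Poincaré's inequality to $\sqrt g$ on this disc. For subsets $\Omega,\tilde\Omega$ of relative area at least $\alpha^2/16$ it gives

$$\frac1{|\Omega|}\int_\Omega g\le\frac2{|\tilde\Omega|}\int_{\tilde\Omega}g+C\alpha^{-2}\int_{B(X_a,R)}\frac{|\nabla g|^2}g .$$

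Use the subsets determined by the two intervals and multiply by $\varphi_a$. For fixed $b$ the discs have bounded overlap. Summing over $a,b$ and averaging over the frozen positions proves the claim. ■

We apply the lemma to

$$Q_\alpha=\sum_{a\ \rm regular}s_a^{-2}1\{r_a<2\alpha s_a\},\qquad A=\sum_a(\alpha s_a)^{-2}\,1\Big\{\alpha s_a\ge4\varepsilon,\ \tfrac12\le\frac{r_a}{\alpha s_a}\le\tfrac34\Big\}.$$

With implied constants independent of $\alpha$, we obtain

$$\mathbb EQ_\alpha\lesssim\alpha^2\,\mathbb EQ+C_\alpha I, \tag{4}$$

$$\mathbb EQ\lesssim L^2+\mathbb EP+\mathbb EA+C_\alpha I. \tag{5}$$

For (4), take $J_a=[0,2\alpha]$ and $\tilde J_a=[0,1]$.

For (5), points with $s_a=\varepsilon$ contribute at most $CP$ to $Q$. The other irregular points have $r_a\ge1$ and contribute at most $CL^2$. For regular points take $J_a=[0,1]$. If $\alpha s_a\ge4\varepsilon$, take $\tilde J_a=[\alpha/2,3\alpha/4]$, which gives a multiple of $A$. Otherwise take $\tilde J_a=[0,\varepsilon/s_a]$, which gives at most $CP$.

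### B. Variation of the Field

The field itself can be much larger than $Q$ suggests. Two nearby equal charges, however, are separated only by its variation, which we now estimate. Let $F^s=F*\eta_s$. By (2),

$$|F(X_j)-F^s(X_j)|\lesssim\sum_{i\ne j,\ |X_i-X_j|\le4s}|X_i-X_j|^{-1}. \tag{6}$$

The same holds for the field of any subset of the points, with the sum restricted to that subset. For $s_a>\varepsilon$ put

$$\Gamma_a=s_a^{-1}\,\#\{b:|X_b-X_a|\le14s_a\}+s_a\sup_{\mathcal B_a}|\nabla F^{s_a}|.$$

*Lemma 4 (Smooth part):* $\sum_{s_a>\varepsilon}\Gamma_a^2\lesssim Q$.

Proof. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and let $U=\sum_bq_bK^{s_b}(\cdot-X_b)$. By neutrality,

$$|\operatorname{div}U|\lesssim\sum_bs_b^{-2}1_{B(X_b,4s_b)}.$$

Thus $\int\phi\,|\operatorname{div}U|\lesssim\int\sigma\,\mathcal M\phi$ for $\phi\ge0$. Since $U$ is a gradient and $\mathcal M$ is bounded on $L^2$,

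$$\|\nabla U\|_2=\|\operatorname{div}U\|_2\lesssim\|\sigma\|_2\lesssim Q^{1/2}.$$

Fix $a$, put $s=s_a$, and let $x,y\in\mathcal B_a$. The disc $B(X_a,14s)$ contains at most $Cs^2\mathcal M\sigma(y)$ points with $s_b\le s$. One of them is $a$, so $s^{-2}\lesssim\mathcal M\sigma(y)$. By the overlap property it contains boundedly many points with $s_b>s$. Hence the first term of $\Gamma_a$ is at most $Cs\mathcal M\sigma(y)$.

For the second term write

$$F^s=U*\eta_s+\sum_bq_b\big((K-K^{s_b})*\eta_s\big)(\cdot-X_b).$$

We have $|\nabla(U*\eta_s)(x)|\lesssim\mathcal M|\nabla U|(y)$. The gradient of summand $b$ at $x$ is at most $C(s+|x-X_b|)^{-2}$, and it vanishes unless $|x-X_b|\le6\max(s,s_b)$. There are three cases.

- Terms with $s_b\le s$ contribute at most $C\mathcal M\sigma(y)$, by the count above.
- Terms with $s_b>s$ and $x\in\mathcal B_b$ are boundedly many and contribute at most $Cs^{-2}$.
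- The remaining terms have $s<s_b\le|x-X_b|\le6s_b$. Each dyadic range of $s_b$ contains boundedly many of them, so their sum is at most $Cs^{-2}$.

Therefore $\Gamma_a^2\lesssim\int_{\mathcal B_a}(\mathcal M\sigma+\mathcal M|\nabla U|)^2$. Sum over $a$, using bounded overlap. ■

Call $(a,j)$ a **link** if $s_a>2\varepsilon$ and either $j=a'$ with $r_a<s_a$, or $j=a''$ with $2r_a\le\rho_a<1$. For a link put

$$W_{aj}=\sum_{i\ne j,\ |X_i-X_j|\le6s_a}|X_i-X_j|^{-1}.$$

*Lemma 5 (Singular part):* For every $\theta>0$,

$$\mathbb E\sum_{\rm links}s_a^{-1}\big(W_{aj}-\theta/s_a\big)_+\lesssim\theta^{-1}\mathbb EQ+\theta I.$$

Proof. Fix $a,j$ of equal sign. Freeze all positions except $X_j$, and let $g$ be its conditional density. Let $R'\le R''$ be the first two neighbor distances of $a$ among the frozen points of its sign, capped at $1$.

Consider the disc of radius $R=R'$ about $X_a$, and the annuli $\{R/2<|x-X_a|\le R\}$ with $R=2^{-l}R''\ge2R'$, $l\ge0$. Keep the regions with $R>2\varepsilon$. They are disjoint. If $(a,j)$ is a link, $X_j$ lies in one of them. Whenever $X_j$ lies in one of them, $R/2\le s_a\le R$.

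Fix such a region $\Omega$. Let $m$ be the number of frozen points in $B(X_a,7R)$, and let $W(x)=\sum|x-X_i|^{-1}$ be the sum over these points. For $X_j\in\Omega$ we have $m/R\le\Gamma_a$ and $W_{aj}\le W(X_j)$.

Since $\int_{\mathbb R^2}(|x|^{-1}-u)_+dx=\pi/u$, we have

$$\int_\Omega(W-\theta/R)_+\le\pi m^2R/\theta .$$

Let $\bar g$ be the mean of $g$ on $\Omega$. Uniformly in $y$,

$$\int_\Omega\frac{|g(x)-\bar g|}{|x-y|}\,dx\lesssim\int_\Omega|\nabla g|.$$

This follows from Poincaré's inequality, extension to the plane, and Hardy's inequality $\int|\phi|/|x|\le\int|\nabla\phi|$. It is scale invariant. Consequently

$$
\begin{aligned}
\frac1R\int_\Omega(W-\theta/R)_+\,g&\lesssim\frac{m^2}{\theta R^2}\int_\Omega g+\frac mR\int_\Omega|\nabla g|\\
&\lesssim\frac1\theta\int_\Omega\Gamma_a^2\,g+\theta\int_\Omega\frac{|\nabla g|^2}g .
\end{aligned}
$$

For fixed $j$, the discs $B(X_a,R'')$ have bounded overlap. Sum over the regions and over $a,j$, take expectations, and apply Lemma 4. ■

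### C. Entropy Production by Repulsion

Lemma 1 controls $I$ and $\mathbb EP$, but Lemma 2 also needs $\mathbb EQ$. Comparing $\mathbb EQ$ directly with $I+\mathbb EP$ loses a logarithm of $\varepsilon$, because points have zero capacity in the plane. We therefore use the dynamics.

Fix a smooth nonincreasing $\chi$ which equals $1$ on $[0,1/4]$, vanishes on $[1,\infty]$, and satisfies $\chi'\le-1$ on $[1/2,3/4]$. The **pair count** is

$$\Psi=\sum_a\chi(u_a),\qquad u_a=\frac{\max(r_a,2\varepsilon)}{\alpha s_a}.$$

It is Lipschitz on each sector, and $0\le\Psi\le2n$.

*Lemma 6:* For a sufficiently small fixed $\alpha$,

$$\frac d{dt}\mathbb E\Psi\le-c\,\mathbb EQ+C\big(I+\mathbb EP+\mathbb EO+L^2\big).$$

Proof. We estimate the terms of (3). A removal changes boundedly many summands of $\Psi$, so the jump term is at most $C\,\mathbb EO$. The overlap property gives $|\nabla\Psi|^2\lesssim\alpha^{-2}Q$. Hence the diffusion term is at most $\alpha\,\mathbb EQ+C_\alpha I$.

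Call $a$ **active** if $u_a<1$. Then $s_a>2\varepsilon/\alpha$ and $r_a<\alpha s_a$. With a dot denoting the derivative along $v$,

$$v\cdot\nabla\Psi=\sum_{a\ \rm active}\chi'(u_a)\Big(1\{r_a>2\varepsilon\}\frac{\dot r_a}{\alpha s_a}-u_a\frac{\dot s_a}{s_a}\Big). \tag{7}$$

Let

$$S=\{a:s_a>4\varepsilon,\ r_a<2\alpha s_a\},\qquad \tilde S=\{a:s_a>4\varepsilon,\ r_a<s_a/10\}\supset S.$$

If $a\in\tilde S$, the triangle inequality shows that $a$ is the nearest neighbor of $a'$ and that $|s_{a'}-s_a|\le r_a$. In particular $(a',a)$ is a link. If $a$ is active, both $a$ and $a'$ belong to $S$.

*1) Repulsion within the pair:* Let $\hat F$ be the field of all points except $a,a'$, and let $\hat e=(X_{a'}-X_a)/r_a$. Then

$$\dot r_a=2\hat e\cdot K(X_{a'}-X_a)+q_a\hat e\cdot\big(\hat F(X_{a'})-\hat F(X_a)\big). \tag{8}$$

By (1), the first term is at least $1/(4r_a)$ when $2\varepsilon<r_a<\alpha$ and $\alpha$ is small. Since $\chi'\le0$, its total contribution to (7) is at most $-cA$.

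*2) The field of the other points:* Define

$$V_a=\sum_{i\ne a,a',\ |X_i-X_a|\le5s_a}|X_i-X_a|^{-1}.$$

On $\mathcal B_a$ we have $|\nabla\hat F^{s_a}|\lesssim\Gamma_a/s_a$. By (6), the second term of (8) has modulus at most $C(\alpha\Gamma_a+V_a+V_{a'})$. It therefore contributes to (7) at most a constant times

$$\sum_{a\ \rm active}\frac{\Gamma_a}{s_a}+\frac1\alpha\sum_{a\in S}\frac{V_a}{s_a}. \tag{9}$$

Lemma 4 and (4) give

$$\mathbb E\sum_{a\ \rm active}\frac{\Gamma_a}{s_a}\lesssim\alpha\,\mathbb EQ+\alpha^{-1}\mathbb EQ_\alpha\lesssim\alpha\,\mathbb EQ+C_\alpha I. \tag{10}$$

For $a\in\tilde S$ we have $V_a\le W_{a'a}$. Thus Lemma 5 gives

$$\mathbb E\sum_{\tilde S}s_a^{-1}(V_a-\theta/s_a)_+\lesssim\theta^{-1}\mathbb EQ+\theta I,\qquad\mathbb E\sum_{\tilde S}\frac{V_a}{s_a}\lesssim\mathbb EQ+I. \tag{11}$$

The second bound follows from the first with $\theta=1$.

Now take $\theta=\alpha^{-2}$ and $\varphi_a=1\{s_a>4\varepsilon\}\min(1,s_aV_a/\theta)$. This weight does not change when $a'$ moves within $\mathcal B_a$. Lemma 3, with the intervals $[0,2\alpha]$ and $[0,1/10]$, yields

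$$\mathbb E\sum_S\frac{\min(V_a,\theta/s_a)}{s_a}\lesssim\alpha^2\,\mathbb E\sum_{\tilde S}\frac{V_a}{s_a}+C_\alpha I.$$

Together with (11), this bounds the expectation of the second term of (9) by $C\alpha\,\mathbb EQ+C_\alpha I$.

*3) Motion of the scale:* For active $a$ we have $\dot s_a=0$ unless $\rho_a<1$. In that case $(a,a'')$ is a link, and (6) gives

$$|\dot s_a|\le|F(X_{a''})-F(X_a)|\lesssim\Gamma_a+W_{aa''}+W_{a'a}.$$

Use (10) for $\Gamma_a$. Split each $W$ at the threshold of Lemma 5 with $\theta=1/\alpha$. The parts below the threshold contribute at most $CQ_\alpha/\alpha$ to (7). By (4) and Lemma 5,

$$\mathbb E\sum_{a\ \rm active}|\dot s_a|/s_a\lesssim\alpha\,\mathbb EQ+C_\alpha I.$$

Altogether, with $c,C$ independent of $\alpha$,

$$\frac d{dt}\mathbb E\Psi\le-c\,\mathbb EA+C\alpha\,\mathbb EQ+C_\alpha I+C\,\mathbb EO.$$

Insert the lower bound for $\mathbb EA$ from (5) and choose $\alpha$ small. ■

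### D. Proof of Theorem 1

Put $\Phi=h+\gamma\,\mathbb E\Psi\ge0$, with a small fixed $\gamma>0$. Lemma 1 with $w=0$ and Lemma 6 give

$$\Phi'\le-c\,(I+\mathbb EQ)+CL^2. \tag{12}$$

By Lemma 2, the function $y=\Phi/L^2$ satisfies $y'\le C-cy^{4/3}$ for $t>0$. Comparison of differential equations gives $y(t)\le C(1+t^{-3})$, whatever the behavior of $y$ near zero. The variational inequality for entropy gives

$$2\,\mathbb En\le h+\log\int e^{2n}d\pi_1=h+2(e-1)L^2 .$$

Hence, for every $N$ and every initial configuration,

$$h(t)+\mathbb En(t)\le CL^2\qquad(t\ge1/16). \tag{13}$$

Return to the unit torus, and let $\varepsilon^2\le t\le200^{-2}$. Multiply lengths by $L=\lfloor1/(2\sqrt t)\rfloor\ge100$. The new smoothing length is at most $1/2$, and the new time $tL^2$ is at least $1/16$. Thus (13) gives $\mathbb En(t)\le C/t$.

For later times rescale to $L=100$. For $z\le1$ we have

$$h_z=h_1+2\,\mathbb En\log(1/z)+2L^2(z-1),$$

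so (13) gives $h_z(1)\lesssim\log(e/z)$. Integrate Lemma 1 over $[1,1+T]$ with $z=T^{-1/2}$. Since $n$ is nonincreasing,

$$\mathbb En(1+T)\lesssim T^{-1}\log(eT).$$

So there is a fixed $T_0$ such that $\mathbb En(T_0)\le1/2$ from every configuration. By the Markov property,

$$\mathbb En(jT_0)\le\tfrac12\,\mathbb P\big(n((j-1)T_0)>0\big)\le2^{-j}.$$

Together with (13), this proves the first bound in (A). The second follows by using $n\le N$ for $t\le1/N$.

For (B), rescale to $L=\sqrt N$. Then $f_0=(N!)^2e^{2N}N^{-2N}\lesssim N$, and Lemma 1 gives $h_1(t)\le C\log N+CNt$. The variational inequality, applied to $-2n$, yields

$$2\,\mathbb En(t)\ge2(1-e^{-1})N-h_1(t).$$

The right side is at least $N$ if $t$ is a small constant and $N$ is large. Scaling back proves (B). ■

The constant must depend on $D$, because for $D=0$ a checkerboard with spacing larger than $2\varepsilon$ is stationary. The proof also uses the motion and the noise of both samples. It does not cover data points which are held fixed.

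## IV. Application: Matching of Random Samples

By Theorem 1, all points are removed in finite time. The dynamics therefore assigns to each initial model point $x_i$ an initial data point $y_{\beta(i)}$.

*Theorem 2 (Length of the matching):* Let $L=1$, $N\ge2$, and $0<\varepsilon\le e^{-2N}/200$. Let all initial points be independent, the $x_i$ with density $\mu$ and the $y_i$ with density $\nu$, where $\mu,\nu\le\Lambda$. Put

$$\ell^2=\iint G(x-y)(\mu-\nu)(x)(\mu-\nu)(y)\,dx\,dy+\frac{\log N}N .$$

Then, with constants which may also depend on $\Lambda$,

$$\mathbb E\,\frac1N\#\{i:|x_i-y_{\beta(i)}|>R\ell\}\le C\,\frac{\sqrt{\log R}}R\qquad(R\ge2), \tag{14}$$

$$\mathbb E\,\frac1N\sum_i|x_i-y_{\beta(i)}|\le C\ell\sqrt{\log N}. \tag{15}$$

Proof. Rescale to $L=100$, so that $\varepsilon\le e^{-2N}$. Since $\log\sup f_0\lesssim N\log N$, eq. (12) gives

$$\int_0^{2N}(I+\mathbb EQ)\,dt\lesssim N\log N. \tag{16}$$

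*1) A modified energy:* A collapsing pair releases energy of order $\log(1/\varepsilon)$, which we must discount. For opposite points put

$$r_{ab}=|X_a-X_b|,\qquad s_{ab}=\min(s_a,s_b),\qquad\zeta_{ab}=\chi\big((r_{ab}+2\varepsilon)/s_{ab}\big).$$

Call $a,b$ **partners** if $r_{ab}+2\varepsilon<s_{ab}$. By the overlap property, each point has boundedly many partners. Define

$$g(r,s)=\int_r^\infty\kappa(u)\,\chi\Big(\frac{u+2\varepsilon}s\Big)du,\qquad\mathcal H=H+\sum_{\rm opp}g(r_{ab},s_{ab}).$$

Only partners contribute to the last sum. For $\varepsilon\le s\le1$, eq. (1) gives

$$|\partial_sg|\lesssim1/s,\qquad|k(x)-g(|x|,s)|\lesssim\log(e/s). \tag{17}$$

Split the velocity as $v_a=\tilde v_a+p_a$, where

$$p_a=-\sum_{b:\,q_b\ne q_a}\kappa(r_{ab})\,\zeta_{ab}\,\frac{X_a-X_b}{r_{ab}}.$$

Then $\nabla_a\mathcal H=-\tilde v_a+\xi_a$, where $\xi_a$ collects the derivatives of the scales. A scale $s_j$ has nonzero derivative in $X_a$ only if $j=a$, or if $a=j''$ and $s_j=\rho_j$. In the latter case $j$ and $j'$ lie within $2s_j$ of $X_a$, so $s_a\le2s_j$. There are boundedly many such $j$. Hence $|\xi_a|\lesssim1/s_a$.

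*2) Drift and diffusion:* In the plane, $\operatorname{div}(x/|x|)=1/|x|$. For Lipschitz $Z\ge0$, integration by parts in $X_b$ therefore gives

$$\mathbb E\frac{Z\zeta_{ab}}{r_{ab}}\lesssim\mathbb E\Big[1\{a,b\text{ partners}\}\Big(|\nabla_bZ|+\frac Z{s_{ab}}+Z|\nabla_b\log f|\Big)\Big]. \tag{18}$$

Take $Z=|\tilde v_a|+1/s_{ab}$. Up to the smooth term $K_0$, the force of $b$ enters $\tilde v_a$ only when $r_{ab}+2\varepsilon\ge s_{ab}/4$. The other terms of $\tilde v_a$ depend on $X_b$ only through the cutoffs. Thus $|\nabla_bZ|\lesssim\sum_js_{aj}^{-2}$, where $j$ runs over the partners of $a$. Summing (18), we find

$$\mathbb E\sum_a(|\tilde v_a|+s_a^{-1})|p_a|\lesssim(\mathbb E|\tilde v|^2)^{1/2}(I+\mathbb EQ)^{1/2}+I+\mathbb EQ.$$

Now $v\cdot\nabla\mathcal H=(\tilde v+p)\cdot(-\tilde v+\xi)$. By Young's inequality, the drift and diffusion terms of (3) for $\mathcal H$ are together at most

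$$-\tfrac12\mathbb E|\tilde v|^2+C(I+\mathbb EQ). \tag{19}$$

Taking $Z=1$ in (18) also gives

$$\mathbb E\sum_a|p_a|\lesssim(\mathbb En)^{1/2}(I+\mathbb EQ)^{1/2}. \tag{20}$$

*3) Removals:* Suppose a pair at $x,y$ is removed and leaves the configuration $\omega$. Set

$$\delta=\min\Big(1,\ \min_{j\in\omega}s_j(\omega),\ \max\big(\varepsilon,\operatorname{dist}(\{x,y\},\omega)\big)\Big).$$

All scales before and after the removal are at least $\delta$. The change of $\mathcal H$ consists of four parts, each of modulus at most $C\log(e/\delta)$.

- The pair's own term $-k+g$ is bounded by (17).
- Its $k$-interactions with the other points sum to at most $CN\varepsilon/\delta$ in modulus, by (2) and $|x-y|\le2\varepsilon$. This is bounded if $\delta\ge N\varepsilon$. Otherwise it is at most $CN\le C\log(1/\delta)$, since $\varepsilon\le e^{-2N}$.
- The removed points have boundedly many other partners, each with $g\lesssim\log(e/\delta)$.
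- Boundedly many scales change. Each affects boundedly many terms $g$, and (17) bounds their changes.

Apply Lemma 1 with $z=1$ and $w=\log(1/\delta)$. We have

$$\delta^{-1}\le1+Q(\omega)^{1/2}+\sum_{j\in\omega}\big(|x-X_j|^{-1}+|y-X_j|^{-1}\big)$$

and $2n\le Q$. Hence the right side of Lemma 1 is at most $C\,\mathbb EQ$. There are at most $N$ removals. By (16), the expected sum of $\log(e/\delta)$ over removals up to time $2N$ is therefore at most $CN\log N$.

*4) Initial and final energy:* Independence and $|\hat\eta|\le1$ give $\mathbb EH(0)\lesssim N^2\ell^2$. Initially, the probability that a given point has an opposite point within distance $u$ is at most $CNu^2$. The expected sum of the terms $g$ is thus at most $CN\log N$. Hence $\mathbb E\mathcal H(0)\lesssim N^2\ell^2$.

By (16), choose $T\in[N,2N]$ with $\mathbb EQ(T)\lesssim\log N$. Since $k\ge-C$, eq. (17) gives

$$\mathcal H\ge-CN^2\,1\{n>0\}\,Q^{1/2}.$$

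Theorem 1 gives $\mathbb P(n(T)>0)\lesssim e^{-cN}$, so $\mathbb E\mathcal H(T)\ge-C$. Integrating (3) and using (16), (19), and step 3, we obtain

$$\int_0^N\mathbb E|\tilde v|^2\,dt\lesssim N^2\ell^2. \tag{21}$$

*5) Displacements:* Regard each point as stopped when it is removed, and put $m(t)=\int_0^t\mathbb En(u)\,du$. For $t\le N$,

$$\mathbb E\sum_a|X_a(t)-X_a(0)|\lesssim N\ell\sqrt{m(t)}. \tag{22}$$

Indeed, the contribution of $\tilde v$ is bounded by (21) and Cauchy–Schwarz. That of $p$ is bounded by (20) and (16). The stopped Brownian motions contribute at most $C\sqrt{Nm(t)}$.

Theorem 1 gives $m(t)\lesssim\min(\log(2+Nt),\log N)$. The length of a matched pair is at most the sum of its two displacements plus $2\varepsilon$.

For (14) we may assume $R\le N^2$, since otherwise $R\ell$ exceeds the diameter of the unit torus. Take $t=R/N$. The expected unmatched fraction is at most $C/R$, and Markov's inequality applied to (22) bounds the fraction of long matched pairs. For (15), take $t=N$ in (22) and use $\mathbb En(N)\lesssim1$. ■

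For uniform samples, $\ell=\sqrt{\log N/N}$. By the theorem of Ajtai, Komlós, and Tusnády [1], this is the order of the mean distance in an optimal matching. Eq. (14) shows that the Coulomb dynamics matches all but an arbitrarily small fraction of the points within a constant multiple of that distance. The bound (15) for the mean exceeds the optimum by a factor $\sqrt{\log N}$. We do not know whether this factor can be removed, or whether (14) holds without noise.
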